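# Tight PAC-Bayes Bounds for Meta-learning with a Single Relative Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A meta-learner is trained on finitely many tasks and then used on new ones. The best known PAC-Bayes guarantees compose one bound within the tasks with a second bound across them. We show that this composition is lossy. For $n$ tasks with $m$ samples each, we prove that the binary relative entropy between the empirical and generalization errors is at most
$$\kappa+\Big(1+\frac1m\Big)\frac{K+\log(3\sqrt n/\delta)}{n},$$
where $\kappa$ is the average task divergence per sample and $K$ is the divergence of the hyper-posterior. This strictly improves the nested relative entropy bound. Up to logarithmic terms, it is optimal apart from the factor $1+1/m$, and that factor is necessary at zero empirical error. We also prove an empirical Bernstein bound, with a matching lower bound. Its environment term is of order $K/n$, rather than $\sqrt{K/n}$, when the tasks have similar training errors. The upper bounds allow unequal sample sizes and data-dependent priors.

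## I. Introduction

Many learning problems supply too few examples to train a model from scratch. Meta-learning compensates by extracting an inductive bias, such as an initialization [1] or a prior, from related tasks. In the model of Baxter [2], tasks are drawn from an environment and examples are drawn from each task. A guarantee for new tasks must account for both stages of sampling.

For a single task, PAC-Bayes theory [3] gives such guarantees in computable form. Seeger [4] and Maurer [5] bound the binary relative entropy between the empirical and expected errors. Catoni [6] gives the corresponding parametric family of bounds. Tolstikhin and Seldin [7] adapt to the empirical variance, and Jang et al. [8] derive both kinds of bound from one betting inequality.

Pentina and Lampert [9] brought this theory to meta-learning, and Amit and Meir [10] applied it to neural networks. Liu, Lu, Yan and Zhang [11], whose paper is our starting point, obtain $\lambda$, quadratic and variational bounds. These have a fast rate within tasks but keep a square-root environment term. Rothfuss et al. [12] find the minimizing hyper-posterior of a bound that is linear in the divergences. Guan and Lu [13] prove fast-rate bounds for equal sample sizes. The strongest general bounds we know are those of Zakerinia and Lampert [14], who allow unequal sizes and invert a relative entropy at each level.

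Several works treat the two levels together. Rezazadeh [15] adds the two inequalities and eliminates the intermediate risk, which gives a single square root. Our first proof follows that plan, but uses functions for which the intermediate risk cancels exactly. Hellström and Durisi [16] give one-step bounds in terms of conditional mutual information. Farid and Majumdar [17] and Riou et al. [18] use a within-task bound in expectation at the meta-level, an idea we also use. In [18] it gives an $O(1/n)$ cost in the expected excess risk of Gibbs learners. Our bounds are empirical, hold with high probability, and apply to every base learner.

The contributions are the following.

- A *relative entropy bound* (Theorem 1) needs only one inversion. It implies the $\lambda$ bound of [11] and is strictly smaller than the equal-size bound of [14].
- An *empirical Bernstein bound* (Theorem 2) improves the rate. Its square-root environment term is multiplied by the standard deviation of the training errors across tasks.
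- A *task-wise bound* (Theorem 3) implies the unequal-size bound of [14] for the risk considered here, and all three bounds of [11].
- *Lower bounds* (Theorem 4) show that Theorems 1 and 2 are tight among all monotone bounds built from the same statistics.

Section II recalls the earlier bounds, and Section III proves the new ones. Section IV treats data-dependent priors. Sections V and VI give a training objective and numerical values, and Section VII concludes.

## II. Preliminaries: PAC-Bayes theorems

Let $\ell:\mathcal H\times\mathcal Z\to[0,1]$ be a loss. For a distribution $Q$ on $\mathcal H$, let $er(Q,\mathcal D)$ be its expected loss under $\mathcal D$, and let $\widehat{er}(Q,S)$ be its average loss on a sample $S$. All maps are assumed measurable.

We write $D(\cdot\|\cdot)$ for the Kullback–Leibler divergence and $\mathrm{kl}(q\|p)$ for its value on two Bernoulli laws. Put
$$\mathrm{kl}^{-1}(q,c)=\sup\{p\in[q,1]:\mathrm{kl}(q\|p)\le c\},\qquad \Phi_\lambda(p)=-\log(1-p+pe^{-\lambda}).$$
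The function $\Phi_\lambda$ is convex for every real $\lambda$. For $\lambda>0$ it increases from $0$ to $\lambda$, and $\lambda p-\lambda^2/8\le\Phi_\lambda(p)\le\lambda p$. Moreover,
$$\mathrm{kl}(q\|p)=\sup_{\lambda>0}\{\Phi_\lambda(p)-\lambda q\}\qquad(q\le p).\tag{1}$$

Pinsker's inequality and its refinement (see [11]) bound $\mathrm{kl}^{-1}(q,c)$ by each of
$$u_\lambda=\frac{q+c/\lambda}{1-\lambda/2}\ \ (0<\lambda<2),\qquad u_{\rm quad}=q+c+\sqrt{c(c+2q)},\qquad u_{\rm var}=\min\{u_{\rm quad},\,q+\sqrt{c/2}\}.\tag{2}$$

### A. PAC-Bayes bounds for a single task

The Donsker–Varadhan inequality states that
$$\mathbb E_\rho f\le D(\rho\|\pi)+\log\mathbb E_\pi e^f.\tag{3}$$
Markov's inequality applied to $\mathbb E_\pi e^f$ gives the following standard lemma.

**Lemma 1** (Change of measure). *Let $f(\theta)$ depend on the data, with $\mathbb E e^{f(\theta)}\le C$ for each $\theta$, and fix $\pi$. With probability at least $1-\delta$, every $\rho$ satisfies $\mathbb E_\rho f\le D(\rho\|\pi)+\log(C/\delta)$.*

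**Lemma 2** (Single-task moments [5], [6]). *Fix a prior $P$, let $S\sim\mathcal D^m$, and let $Q$ depend on $S$. Put $r_S=er(Q,\mathcal D)$, $q_S=\widehat{er}(Q,S)$ and $\kappa_S=D(Q\|P)/m$. For every $\lambda\in\mathbb R$,*
$$\mathbb E\,e^{m[\Phi_\lambda(r_S)-\lambda q_S-\kappa_S]}\le1,\qquad \mathbb E\,e^{m[\mathrm{kl}(q_S\|r_S)-\kappa_S]_+}\le2\sqrt m.$$

*Proof.* Consider a fixed hypothesis with expected error $L$ and empirical error $\widehat L$. The inequality $e^{-\lambda\ell}\le1-\ell+\ell e^{-\lambda}$ gives $\mathbb Ee^{m[\Phi_\lambda(L)-\lambda\widehat L]}\le1$. Also $\mathbb Ee^{m\,\mathrm{kl}(\widehat L\|L)}\le2\sqrt m$ by [5] (see [19] for $m<8$).

Both exponents are convex in $(\widehat L,L)$. Jensen's inequality and (3) therefore bound the two variables in the lemma by the $P$-averages of these exponentials. The positive part is allowed because the second average is at least $1$. ∎

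### B. PAC-Bayes bounds for meta-learning

The pairs $(\mathcal D_i,m_i)$, $i=1,\dots,n$, are drawn independently from an environment $\tau$, and $S_i\sim\mathcal D_i^{m_i}$. We take $n\ge2$ and $\delta\in(0,1)$. A base learner $Q(S,P)$ and a hyper-prior $\mathcal P$ over priors are fixed in advance. For each prior $P$ define
$$r_i=er(Q(S_i,P),\mathcal D_i),\qquad q_i=\widehat{er}(Q(S_i,P),S_i),\qquad \kappa_i=\frac{D(Q(S_i,P)\|P)}{m_i}.$$
For fixed $P$, these triples are i.i.d. Let $R(P)=\mathbb E\,r_1$.

Given a hyper-posterior $\mathcal Q$, write $\bar x=\frac1n\sum_ix_i$ and $\tilde x_i=\mathbb E_{P\sim\mathcal Q}\,x_i$. The generalization error and the three observable statistics are
$$er(\mathcal Q,\tau)=\mathbb E_{\mathcal Q}R(P),\qquad q=\mathbb E_{\mathcal Q}\,\bar q,\qquad \kappa=\mathbb E_{\mathcal Q}\,\bar\kappa,\qquad K=D(\mathcal Q\|\mathcal P).$$
We consider only hyper-posteriors for which $\kappa$ and $K$ are finite.

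**Lemma 3** ($\lambda$, quadratic and variational bounds [11]). *Let $u$ be one of the functions in (2), and let $\varepsilon_i=\tilde\kappa_i+(K+\log(4n\sqrt{m_i}/\delta))/m_i$. With probability at least $1-\delta$, for all $\mathcal Q$,*
$$er(\mathcal Q,\tau)\le\frac1n\sum_{i=1}^nu(\tilde q_i,\varepsilon_i)+\sqrt{\frac{K+\log(2n/\delta)}{2(n-1)}}.$$

For $u_\lambda$ we have quoted the slightly stronger form reached in the proof in [11].

**Lemma 4** (Nested bounds [14]). *Let $\varepsilon_0=(K+\log(4\sqrt n/\delta))/n$. For either choice of $U$ below, with probability at least $1-\delta$, all $\mathcal Q$ satisfy $er(\mathcal Q,\tau)\le\mathrm{kl}^{-1}(U,\varepsilon_0)$. If every task has $m$ samples, one may take*
$$U=\mathrm{kl}^{-1}\Big(q,\ \kappa+\frac{K+\log(4\sqrt{nm}/\delta)}{nm}\Big).\tag{4}$$
*In general one may take*
$$U=\sup\Big\{\bar p:\ \sum_im_i\big(\mathrm{kl}(\tilde q_i\|p_i)-\tilde\kappa_i\big)\le K+\sum_i\log(2\sqrt{m_i})+\log\frac2\delta\Big\}.\tag{5}$$

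Both lemmas pass a single number from the task level to the environment level, and they assume the worst case at each. The two worst cases are incompatible. The environment inequality is tight when the task risks are $0$ or $1$, and such tasks have no sampling noise of their own.

## III. PAC-Bayes meta-learning bounds

We begin with two mixture inequalities. We then prove three bounds for meta-learning, followed by the lower bounds.

### A. Mixture inequalities

Let $\nu$ be the law on $(0,1)$ with density $1/(\pi\sqrt{t(1-t)})$. The next lemma is classical when $nx$ is an integer [20].

**Lemma 5** (Arcsine mixture). *For every $x\in[0,1]$, $\int e^{-n\,\mathrm{kl}(x\|t)}\,\nu(dt)\ge1/(2\sqrt n)$.*

*Proof.* Let $g(a)=\log\Gamma(a+\frac12)-a\log a$. The integral is a beta integral and equals $\frac{n^n}{\pi\,n!}e^{g(nx)+g(n-nx)}$. The function $g$ is concave, since
$$g''(a)=\sum_{j\ge0}\frac1{(a+j+\frac12)^2}-\frac1a\le\sum_{j\ge0}\frac1{(a+j)(a+j+1)}-\frac1a=0.$$
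The integral is therefore smallest at $x\in\{0,1\}$, where it equals $4^{-n}\binom{2n}n\ge1/(2\sqrt n)$. ∎

The following is a form of the bound of Jang et al. [8]. We include its proof, which uses the argument of Cover and Ordentlich [21].

**Lemma 6** (Betting bound [8]). *For each $P$, let $x_1,\dots,x_n\in[0,1]$ be i.i.d. with mean $\mu=\mu(P)$. With probability at least $1-\delta$, for all $\mathcal Q$,*
$$\mathbb E_{\mathcal Q}\sup_f\Big\{\frac1n\sum_i\log f(x_i)-\log f(\mu)\Big\}\le\frac{K+\log(2\sqrt n/\delta)}n,$$
*where $f$ ranges over the affine functions that are positive on $[0,1]$.*

*Proof.* If $\mu\in\{0,1\}$, the supremum is almost surely zero. Otherwise
$$\frac{f(x)}{f(\mu)}=t\,\frac x\mu+(1-t)\,\frac{1-x}{1-\mu}$$
for some $t\in(0,1)$. The product of these ratios over the $x_i$ has mean $1$ for each fixed $t$. It is a nonnegative combination of the monomials $t^j(1-t)^{n-j}$.

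By Lemma 5 with $x=j/n$, the maximum of each monomial is at most $2\sqrt n$ times its $\nu$-integral. Hence the supremum of the product has mean at most $2\sqrt n$. Apply Lemma 1. ∎

### B. Relative entropy bound for meta-learning

**Theorem 1** (Meta-learning PAC-Bayes relative entropy bound). *Let $m_*=\min_im_i$. With probability at least $1-\delta$, for all hyper-posteriors $\mathcal Q$,*
$$\mathrm{kl}\big(q\,\|\,er(\mathcal Q,\tau)\big)\le c:=\kappa+\Big(1+\frac1{m_*}\Big)\frac{K+\log(3\sqrt n/\delta)}n.\tag{6}$$

In particular, $er(\mathcal Q,\tau)\le u(q,c)$ for every $u$ in (2), with no separate environment term. The proof uses the same function $\Phi_\lambda$ at both levels, so that the unknown risks $r_i$ cancel.

*Proof.* Fix $P$, write $R=R(P)$, and suppose first that $0<R<1$. Let $w=m_*/(m_*+1)$.

**Step 1: the task level.** For $\lambda\in\mathbb R$ let
$$Y_\lambda=\exp\Big(m_*\sum_i[\Phi_\lambda(r_i)-\lambda q_i-\kappa_i]\Big).$$
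Given all the pairs $(\mathcal D_i,m_i)$, the $n$ factors are independent. The $i$th factor is the first variable of Lemma 2 raised to the power $m_*/m_i\le1$. By Jensen's inequality, $\mathbb EY_\lambda\le1$.

**Step 2: the environment level.** Let
$$X_\lambda=\exp\Big(\sum_i[\Phi_\lambda(R)-\Phi_\lambda(r_i)]\Big)=\prod_i\frac{1-r_i+r_ie^{-\lambda}}{1-R+Re^{-\lambda}}.$$
The $r_i$ are independent with mean $R$, so $\mathbb EX_\lambda=1$.

**Step 3: cancellation.** We have $(1-w)m_*=w$ and $\frac12\le w<1$. The weighted arithmetic–geometric mean inequality gives
$$e^{nw[\Phi_\lambda(R)-\lambda\bar q-\bar\kappa]}=X_\lambda^{w}\,Y_\lambda^{1-w}\le X_\lambda+\tfrac12Y_\lambda.\tag{7}$$
The right side has mean at most $3/2$, whatever the dependence between $X_\lambda$, $Y_\lambda$ and $w$.

**Step 4: mixing over $\lambda$.** For $t\in(0,1)$ put $\lambda(t)=\log\frac{R(1-t)}{t(1-R)}$, which does not depend on the data. Then $\Phi_{\lambda(t)}(R)=\log\frac{1-t}{1-R}$, and so
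$$\Phi_{\lambda(t)}(R)-\lambda(t)\bar q=\mathrm{kl}(\bar q\|R)-\mathrm{kl}(\bar q\|t).$$
Insert this in (7), integrate against $\nu$, and take expectations. Since $w\le1$, Lemma 5 yields
$$\mathbb E\,e^{nw[\mathrm{kl}(\bar q\|R)-\bar\kappa]}\le2\sqrt n\cdot\tfrac32=3\sqrt n.\tag{8}$$

If $R\in\{0,1\}$, apply (8) to the loss $a+(1-2a)\ell$ with the same base learner, and let $a\downarrow0$. Fatou's lemma and the lower semicontinuity of $\mathrm{kl}$ give (8) again.

Thus (8) holds for every $P$. By Lemma 1, with probability at least $1-\delta$, all $\mathcal Q$ satisfy
$$nw\big(\mathbb E_{\mathcal Q}\,\mathrm{kl}(\bar q\|R)-\kappa\big)\le K+\log(3\sqrt n/\delta).$$
The joint convexity of $\mathrm{kl}$ gives (6). ∎

To compare Theorem 1 with the earlier bounds, note that for $q\le p\le R$ with $p,R\in(0,1)$,
$$\mathrm{kl}(q\|R)=\mathrm{kl}(q\|p)+\mathrm{kl}(p\|R)+(p-q)\log\frac{R(1-p)}{p(1-R)}.$$
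The last term is positive when $q<p<R$. Hence, for $q<1$ and $a,b>0$,
$$\mathrm{kl}^{-1}(q,a+b)<\mathrm{kl}^{-1}\big(\mathrm{kl}^{-1}(q,a),b\big).\tag{9}$$

Let $a$ be the second argument in (4) and let $b=\varepsilon_0$. Then $c<a+b$, so Theorem 1 is strictly smaller than that nested bound whenever $q<1$. The gain is of first order. For fixed $q\in(0,1)$ and small $a,b$, the two sides of (9) exceed $q$ asymptotically by
$$\sqrt{2q(1-q)}\,\sqrt{a+b}\qquad\text{and}\qquad\sqrt{2q(1-q)}\,(\sqrt a+\sqrt b).$$
These differ by a factor $\sqrt2$ when $a=b$.

Next take $b=(K+\log(3\sqrt n/\delta))/n$ and $a=\kappa+b/m_*$. Then (9) gives $\mathrm{kl}^{-1}(q,c)\le u_\lambda(q,a)+\sqrt{b/2}$. Here $u_\lambda$ is linear, $a\le\frac1n\sum_{i=1}^n\varepsilon_i$, and
$$b\le\varepsilon_0\le\frac{K+\log(2n/\delta)}{n-1}.\tag{10}$$
So Theorem 1 implies the $\lambda$ bound of Lemma 3.

### C. Empirical Bernstein bound for meta-learning

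When $q$ stays away from $0$ and $1$, all the preceding bounds exceed $q$ by at least a multiple of $\sqrt{K/n}$ for $K\le n$. This is unnecessary if the tasks are of similar difficulty. Define the empirical variance across tasks by
$$\mathsf V(x)=\mathbb E_{\mathcal Q}\,\frac1n\sum_i(x_i-\bar x)^2,$$
and let $V$ be its value for the training errors $x_i=q_i$.

**Theorem 2** (Meta-learning PAC-Bayes empirical Bernstein bound).

*(a) Fix $\lambda>0$. Let $b_i=\min\{q_i+\kappa_i/\lambda,\,2\}$ and $\varepsilon=(K+\log(2\sqrt n/\delta))/n$. With probability at least $1-\delta$, for all $\mathcal Q$,*
$$\frac1\lambda\Phi_\lambda\big(er(\mathcal Q,\tau)\big)\le\mathbb E_{\mathcal Q}\,\bar b+\sqrt{2\,\mathsf V(b)\,\varepsilon}+2\varepsilon.$$

*(b) Let $\varepsilon'=(K+\log(4n/\delta))/n$. With probability at least $1-\delta$, for all $\mathcal Q$,*
$$er(\mathcal Q,\tau)\le q+1.1\sqrt\kappa+\sqrt{2V\varepsilon'}+4\varepsilon'.\tag{11}$$

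The bound contains no term $\sqrt{K/(nm)}$ and no logarithmic charge per task. The difficulty is that $r_i$ is unobserved, while its surrogate $q_i+\kappa_i/\lambda$ is unbounded. We show that the surrogate can be truncated at $2$ at no cost.

*Proof.* **Step 1: truncation.** Fix $P$. Consider the learner that returns $Q(S_1,P)$ if $q_1+\kappa_1/\lambda\le2$, and returns $P$ otherwise. Let $r',q',\kappa'$ be its statistics on task $1$. Then
$$\Phi_\lambda(r_1)-\lambda b_1\le\Phi_\lambda(r')-\lambda q'-\kappa'.$$
In the first case the two sides are equal. In the second, the left side is at most $\lambda-2\lambda$, and the right side is at least $-\lambda$ because $\kappa'=0$.

By Lemma 2 and Jensen's inequality, the right side has nonpositive mean given $(\mathcal D_1,m_1)$. The convexity of $\Phi_\lambda$ now gives
$$\Phi_\lambda(R(P))\le\lambda\,\mathbb E\,b_1.\tag{12}$$

**Step 2: concentration across tasks.** Apply Lemma 6 to $x_i=b_i/2$, with $f(x)=1+\beta(\bar x-x)$ and $\beta\in(0,1)$. For $z\ge-\beta$,
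$$0\le z-\log(1+z)=\int_0^z\frac{s\,ds}{1+s}\le\frac{z^2}{2(1-\beta)}.$$
Use the upper estimate for each $f(x_i)$ and the lower estimate for $f(\mu)$. Simultaneously for all $\beta$, this gives
$$\mathbb E_{\mathcal Q}(\mu-\bar x)\le\frac\varepsilon\beta+\frac{\beta\,\mathsf V(x)}{2(1-\beta)}.$$
With $s=\beta/(1-\beta)$, the right side is $\varepsilon+\varepsilon/s+s\mathsf V(x)/2$. Its infimum is $\varepsilon+\sqrt{2\mathsf V(x)\varepsilon}$. Multiply by $2$, and use (12) and Jensen's inequality over $\mathcal Q$. This proves (a).

**Step 3: the choice of $\lambda$.** Take a union bound over $\lambda=4s$ with $s\in\{2^{-j}:0\le j\le\lceil\log_2n\rceil\}$. There are at most $2\sqrt n$ values, so (a) holds for all of them with $\varepsilon'$ in place of $\varepsilon$.

Since $0\le b_i-q_i\le\min\{2,\kappa_i/\lambda\}$, the triangle inequality in $L^2$ gives $\sqrt{\mathsf V(b)}\le\sqrt V+\sqrt{2\kappa/\lambda}$. Use also $2\sqrt{\kappa\varepsilon'/\lambda}\le\kappa/\lambda+\varepsilon'$ and $\Phi_\lambda(p)/\lambda\ge p-\lambda/8$. The result is
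$$er(\mathcal Q,\tau)\le q+\tfrac12(s+\kappa/s)+\sqrt{2V\varepsilon'}+3\varepsilon'.$$

If $\kappa>1$, then (11) is trivial. If $\sqrt\kappa$ is below the smallest grid point $s$, then $\frac12(s+\kappa/s)\le s\le1/n\le\varepsilon'$. Otherwise some grid point is within a factor $\sqrt2$ of $\sqrt\kappa$, and for it $\frac12(s+\kappa/s)\le1.1\sqrt\kappa$. ∎

### D. Task-wise bound for meta-learning

The quadratic and variational bounds of Lemma 3, and the bound (5), treat each task separately. They can therefore gain on (6) when the tasks differ widely. Passing $\Phi_\lambda(r_i)$ between the levels sharpens these bounds too.

**Theorem 3** (Meta-learning PAC-Bayes task-wise bound). *Fix a partition of $\{1,\dots,n\}$ into $J$ groups. For each group $G$ let $C_G=K+\sum_{i\in G}\log(2\sqrt{m_i})+\log(2J/\delta)$. With probability at least $1-\delta$, for all $\mathcal Q$, $\lambda>0$ and $\theta_G>0$,*
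$$\Phi_\lambda\big(er(\mathcal Q,\tau)\big)\le\varepsilon_0+\frac1n\sum_G\Big(\theta_GC_G+\sum_{i\in G}\mathbb E_{\mathcal Q}\sup_{p\in[0,1]}\big\{\Phi_\lambda(p)-\theta_Gm_i[\mathrm{kl}(q_i\|p)-\kappa_i]_+\big\}\Big).\tag{13}$$

*Proof.* **Step 1.** By Lemmas 1 and 2 and the independence of the tasks, each group satisfies
$$\mathbb E_{\mathcal Q}\sum_{i\in G}m_i[\mathrm{kl}(q_i\|r_i)-\kappa_i]_+\le C_G$$
for all $\mathcal Q$, with probability at least $1-\delta/(2J)$.

**Step 2.** Apply Lemma 6 with $x_i=r_i$, $f=e^{-\Phi_\lambda}$ and confidence parameter $\delta/2$. Together with Jensen's inequality, it gives
$$\Phi_\lambda\big(er(\mathcal Q,\tau)\big)\le\varepsilon_0+\mathbb E_{\mathcal Q}\,\frac1n\sum_i\Phi_\lambda(r_i).$$
On the intersection of these events, evaluate each supremum in (13) at $p=r_i$. ∎

To recover the earlier bounds, enlarge the right side of (13) in three ways:

1. Replace $\Phi_\lambda(p)$ by $\lambda p$.
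2. Drop the positive part.
3. Replace $(q_i,\kappa_i)$ by $(\tilde q_i,\tilde\kappa_i)$. This is Jensen's inequality, since a partial supremum of a jointly concave function is concave.

What remains is $\varepsilon_0$ plus the Lagrange dual function of the convex program with value $\lambda U$, where
$$U=\sup\Big\{\bar p:\ \sum_{i\in G}m_i\big(\mathrm{kl}(\tilde q_i\|p_i)-\tilde\kappa_i\big)\le C_G\text{ for all }G\Big\}.$$
The point $p_i=\tilde q_i$ is strictly feasible, so the infimum over the $\theta_G$ equals $\varepsilon_0+\lambda U$. By (1), the optimized bound (13) is at most $\mathrm{kl}^{-1}(U,\varepsilon_0)$.

For $J=1$ this is the nested bound with (5). For $J=n$ we have $U=\frac1n\sum_i\mathrm{kl}^{-1}(\tilde q_i,\varepsilon_i)$, and (2) and (10) give all three bounds of Lemma 3.

### E. Lower bounds

Fix $n$, a common sample size $m$, and $\delta\le1/2$. Call a function $B(q,\kappa,K,V)$ *valid* if it is nondecreasing in each argument and has the following property. For every loss, environment, hyper-prior and base learner, with probability at least $1-\delta$, all $\mathcal Q$ satisfy $er(\mathcal Q,\tau)\le B(q,\kappa,K,V)$. Since $V\le1/4$ always holds, setting $V=1/4$ covers the bounds that ignore $V$.

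**Theorem 4** (Lower bounds for meta-learning). *Every valid $B$ satisfies the following.*

*(a) Let $q<R<1$ and $\Delta=3\log\frac{2(n+1)}{1-R}$. If $K\ge\Delta$ and $\mathrm{kl}(q\|R)\le\kappa+(K-\Delta)/n$, then $B(q,\kappa,K,\frac14)\ge R$.*

*(b) For all $\kappa,K\ge0$,*
$$B(0,\kappa,K,0)\ge1-\exp\Big(-\kappa-\Big(1+\frac1m\Big)\frac{K-\log2}n\Big).$$

*(c) If $\kappa\le1$, $V\le\frac14$ and $6\log(8(n+1))\le K\le n$, then*
$$B(\tfrac12,\kappa,K,V)\ge\frac12+\frac1{14}\Big(\sqrt\kappa+\sqrt{\frac{VK}n}+\frac Kn\Big).$$

Up to logarithmic shifts of $K$, the best possible bound in terms of $(q,\kappa,K)$ therefore lies between
$$\mathrm{kl}^{-1}\Big(q,\ \kappa+\frac Kn\Big)\qquad\text{and}\qquad\mathrm{kl}^{-1}\Big(q,\ \kappa+\Big(1+\frac1m\Big)\frac Kn\Big).$$
At $q=0$ it equals the second expression, for every $m$. Part (c) shows that each term of (11) is needed. The constructions extend to two levels the use of independent hypotheses to show that the Occam bound is tight [22].

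*Proof.* Let $N=\lfloor e^K\rfloor\ge e^K/2$, and let $L$ be a large integer. A hypothesis is a pair $(s,f)$ with $s\in\{1,\dots,N\}$ and $f:\{1,\dots,L\}\to\{0,1\}$. The hyper-prior is uniform on priors $P_1,\dots,P_N$, where $P_s$ fixes the index $s$ and draws the values of $f$ independently. A point mass at $P_s$ has divergence $\log N\le K$.

In each construction, the indices will be *good* independently, each with probability at least $1/N$. A good index then exists with probability at least $1-1/e>\delta$. This event must meet the event on which $B$ holds. It therefore suffices to bound the statistics of a good $P_s$ from above and its generalization error from below.

**Part (a).** Put
$$d=\mathrm{kl}(q\|R)\le\log\frac1{1-R},\qquad l=\lceil n[1-\kappa/d]_+\rceil,\qquad j=\lfloor ql\rfloor.$$
Then $(1-l/n)d\le\kappa$ and $ld\le K-\Delta+d$.

A task is a vector $y\in\{0,1,*\}^N$ with independent coordinates. Each coordinate is $*$ with probability $1-l/n$, and is otherwise Bernoulli$(R)$. An example of this task is $(y,x)$, with $x$ uniform on $\{1,\dots,L\}$. The loss of $(s,f)$ is $f(x)$ if $y_s=*$, and $y_s$ otherwise.

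Under $P_s$, the values of $f$ are Bernoulli$(R)$. If $y_s\ne*$, the base learner returns $P_s$. If $y_s=*$, it changes the law of $f(x)$ to Bernoulli$(q)$ at the sampled points. In that case $q_i=q$, $\kappa_i\le d$ and $r_i\ge R-m/L$. Consequently $R(P_s)\ge R-m/L$.

Call $s$ good if exactly $l$ training tasks have $y_s\neq*$, and exactly $j$ of these have $y_s=1$. A good prior has $\bar q\le q$ and $\bar\kappa\le\kappa$.

If $l=0$, every index is good. Otherwise, use the standard estimate
$$\Pr(\mathrm{Bin}(l,R)=j)\ge\frac{e^{-l\,\mathrm{kl}(j/l\|R)}}{l+1},$$
and the same estimate for $\Pr(\mathrm{Bin}(n,l/n)=l)$. They show that $s$ is good with probability $p\ge(n+1)^{-2}e^{-l\,\mathrm{kl}(j/l\|R)}$.

The binary entropy $H$ is subadditive and satisfies $H(x)\le x\log(e/x)$. Since $0\le ql-j<1$,
$$l\,\mathrm{kl}(j/l\|R)-ld=l\,[H(q)-H(j/l)]+(ql-j)\log\frac R{1-R}\le\log(en)+\log\frac1{1-R}.$$
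Therefore
$$Np\ge\frac{e^\Delta(1-R)^2}{2en(n+1)^2}\ge1.$$
It follows that $B(q,\kappa,K,\frac14)\ge R-m/L$. Let $L\to\infty$.

**Part (b).** Now all tasks have the same distribution. An example is $(y,x)$, where $x$ is uniform and $y\in\{0,1\}^N$ is drawn afresh for each example, independently of $x$. The coordinates of $y$ are independent, with $\Pr(y_s=0)=\sigma:=N^{-1/(nm)}$. The loss is $\max\{y_s,f(x)\}$. Under $P_s$, each $f(x)$ is zero with probability $e^{-\kappa}$.

If $y_s=0$ in all $m$ examples, the base learner conditions $P_s$ on $f$ vanishing at the sampled points. Otherwise it returns $(s,f)$ with $f\equiv1$.

Call $s$ good if $y_s=0$ in all $nm$ training examples. This has probability $1/N$, and it gives $q_i=0$ and $\kappa_i\le\kappa$ for all $i$.

On a new task, zero loss requires $y_s=0$ in the $m$ training examples and in the test example. Hence
$$1-R(P_s)\le\sigma^{m+1}(e^{-\kappa}+m/L).$$
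Let $L\to\infty$ and use $\log N\ge K-\log2$.

**Part (c).** Let $g=B(\frac12,\kappa,K,V)-\frac12$. For $x\in[0,1]$,
$$\mathrm{kl}(\tfrac12\|\tfrac12+\tfrac x4)=-\tfrac12\log(1-x^2/4)\le x^2/6.$$
Also $\Delta\le K/2$ whenever $R\le3/4$. We use three constructions.

First, use the construction of (a) with $q=\frac12$ and $R=\frac12+\sqrt\kappa/4$, taking $l=0$. All $q_i$ equal $\frac12$, so the variance is zero. This gives $g\ge\sqrt\kappa/4$.

Second, use it with $q=\frac12$, with $\kappa$ replaced by $0$, and with $R=\frac12+\frac14\sqrt{K/n}$. Replace the loss $\ell$ by $\frac12+\sqrt V(2\ell-1)$. A good prior then has empirical error at most $\frac12$ and variance at most $V$. This gives $g\ge\frac12\sqrt{VK/n}$.

Third, let a task be a vector $y\in\{\frac12,1\}^N$ with independent coordinates and $\Pr(y_s=\frac12)=N^{-1/n}$. Let the loss be $y_s$, and let the base learner return its prior. Call $s$ good if $y_s=\frac12$ in all $n$ tasks, which has probability $1/N$. Since $N\ge e^{K/2}$, this gives $g\ge\frac12(1-N^{-1/n})\ge K/(8n)$.

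Adding the three inequalities with weights $4$, $2$ and $8$ proves (c). ∎

## IV. PAC-Bayes bounds with data-dependent prior

Fitting the prior on part of the sample can reduce the divergence [23], and [11] uses such a split in meta-learning. Split $S_i$ into $S_i'$ and $S_i''$, with sizes drawn together with the task. Let $\Pi(S_i',P)$ be a prior produced by any fixed rule, for example empirical risk minimization started from $P$. The base learner may still use all of $S_i$.

**Theorem 5** (Meta-learning bounds with data-dependent prior). *Theorems 1–3 hold with*
$$m_i=|S_i''|,\qquad q_i=\widehat{er}(Q(S_i,P),S_i''),\qquad \kappa_i=\frac{D\big(Q(S_i,P)\,\|\,\Pi(S_i',P)\big)}{m_i}.$$

*Proof.* Given $(\mathcal D_i,m_i,S_i')$, the prior $\Pi(S_i',P)$ is fixed and $S_i''$ is an i.i.d. sample. So Lemma 2 holds conditionally. For fixed $P$, the tuples $(r_i,q_i,\kappa_i,m_i)$ remain i.i.d. The proofs use no other property of the sampling. In Step 1 of Theorem 2, the modified learner returns $\Pi(S_1',P)$ in place of $P$. ∎

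The hyper-prior itself must not be fitted on the sets $S_i'$. To see this, let each task be a point mass at a uniform $x\in\{1,\dots,L\}$, and let $\ell(h,x)=h(x)$ for $h\in\{0,1\}^L$. Let both $Q$ and $\Pi$ return $P$. Concentrate $\mathcal P=\mathcal Q$ on the point prior at the hypothesis that vanishes exactly at the observed points. Then $q=\kappa=K=0$, but the generalization error is at least $1-n/L$.

## V. Practical meta-learning PAC-Bayes methods

The bounds (6) and (11) are computed from the same training errors and divergences as the objectives of [11]. They can replace those objectives for Gaussian weight distributions.

There is also a closed form. Fix $\lambda>0$. Theorem 1 gives $\Phi_\lambda(er(\mathcal Q,\tau))\le\lambda q+c$. Let $Z_i(P)=\mathbb E_{h\sim P}\,e^{-\lambda m_i\widehat{er}(h,S_i)}$. By the equality case of (3), applied at each level, the right side is minimized by
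$$Q(S_i,P)(dh)\propto e^{-\lambda m_i\widehat{er}(h,S_i)}P(dh),\qquad \mathcal Q(dP)\propto\prod_iZ_i(P)^{w/m_i}\,\mathcal P(dP),$$
where $w=m_*/(m_*+1)$. For this pair,
$$\Phi_\lambda\big(er(\mathcal Q,\tau)\big)\le\frac1{nw}\Big(\log\frac{3\sqrt n}\delta-\log\mathbb E_{\mathcal P}\prod_iZ_i(P)^{w/m_i}\Big).$$
With equal sample sizes, this is the PACOH hyper-posterior of [12] with exponent $1/(m+1)$. Theorem 1 thus gives that method a fast-rate certificate.

## VI. Numerical examples

Table I evaluates the formulas at prescribed statistics; no model was trained. We take $m=1000$ and $\delta=0.1$, with $q_i=q$ and $\kappa_i=\kappa$ for every task and every prior in the support of $\mathcal Q$. Theorem 2(a) is evaluated at the best fixed $\lambda$ for each row.

**Table I.** Upper bounds on the generalization error.

| $n$ | $q$ | $\kappa$ | $K$ | Variational [11] | Nested (4) [14] | Theorem 1 | Theorem 2(a) |
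|---|---|---|---|---|---|---|---|
| $10^3$ | 0 | 0.01 | 10 | 0.168 | 0.041 | **0.027** | 0.065 |
| $10^3$ | 0.1 | 0.02 | 20 | 0.387 | 0.269 | **0.216** | 0.234 |
| $10^4$ | 0.3 | 0.001 | 100 | 0.617 | 0.392 | 0.373 | **0.343** |

Theorem 1 is best in the first two rows, where the task and environment complexities are comparable. Theorem 2 is best in the third, where the environment term dominates and the training error is large.

## VII. Conclusions and future work

The two sources of error in meta-learning can be paid for inside one relative entropy, where their complexities add. The resulting bound strictly improves the nested bound on the same statistics. Up to logarithmic terms, it is optimal within a factor $1+1/m$ on $K$, and exactly optimal at zero empirical error. Using the variance across tasks improves the rate further, and the resulting bound is tight up to constants at $q=1/2$.

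Two questions remain open. For $q>0$, we have not determined the best coefficient of $K/n$ between $1$ and $1+1/m$. Our lower bounds also range over all base learners, so smaller bounds may hold for restricted classes such as Gibbs learners.
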